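# The oracle complexity of the minimal gradient property for strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a strictly convex quadratic, the delayed weighted gradient method (DWGM) minimizes the gradient norm on the explored subspace with one matrix–vector product per iteration. We determine the cost of keeping this property, up to a factor $\rho$, on smooth strongly convex functions with condition number $\kappa>1$. Let $K=(\kappa+1)/(2\sqrt\kappa)$ and $1<\rho<K$. On a proper affine subspace of dimension $k$, the worst-case number of oracle calls is
$$\left(\frac{K-K^{-1}}{\rho-\rho^{-1}}\right)^{k},$$
up to logarithmic factors and factors polynomial in $k$. A deterministic first-order algorithm attains the upper bound. The lower bound holds on $C^\infty$ functions, for randomized algorithms that may evaluate derivatives of every order anywhere in the space. It also holds when the subspace is generated by the gradients at the method's own iterates.

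**MSC:** 65K05, 90C25, 90C60

**Keywords:** Gradient methods; Minimal residual methods; Strongly convex functions; Oracle complexity

## 1. Introduction

Consider a $\sigma$-strongly convex function $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient, an affine subspace $V$ of dimension $k$, and the quantity
$$m(f,V)=\min_{x\in V}\|\nabla f(x)\|. \tag{1.1}$$
For quadratic $f$, this is a linear least-squares problem. Andreani and Raydan [2] proved that Oviedo's DWGM [1] solves it at every iteration: the iterate $x_j$ minimizes the gradient norm on the explored subspace
$$V_j=x_0+\operatorname{span}\{g_0,\dots,g_{j-1}\},\qquad g_i=\nabla f(x_i). \tag{1.2}$$

Motivated by this property, Andreani, Oviedo, Raydan and Secchin [3] extended DWGM to strongly convex functions. They replace the exact minimal gradient step, which they regard as infeasible, by an Armijo search, and they prove q-linear convergence. They do not assert optimality on $V_j$. We ask how much of that optimality any extension can keep, and at what cost.

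The answer depends on the constants
$$\kappa=\frac L\sigma>1,\qquad K=\frac{\kappa+1}{2\sqrt\kappa},\qquad B=\frac{K-K^{-1}}{\rho-\rho^{-1}}. \tag{1.3}$$
For $k<n$ and $1<\rho<K$, approximating (1.1) within a factor $\rho$ takes $B^k$ oracle calls in the worst case, up to logarithms and powers of $k$ (Theorem 2.1). The base $B$ is exact, and the bounds are uniform in all parameters. The lower bound persists on the subspaces (1.2) (Theorem 2.2).

For example, take $\kappa=100$ and $k=20$. DWGM reaches the exact minimum on a quadratic in 20 iterations. On general strongly convex functions, coming within a factor 2 can require more than $3\cdot10^8$ calls.

For linear systems, the relation between Galerkin and minimal residual iterates is well understood; see Cullum and Greenbaum [4] and Chen and Meurant [5]. The constant $K$ comes from the Kantorovich inequality, which also underlies the exact line search rate extended to nonquadratic functions in [6]. The nonquadratic subspace methods analyzed in [7,8] minimize $f$ on a subspace, which is a convex problem. Problem (1.1) is not convex. Treating it by generic Lipschitz global optimization [9] gives an upper bound whose base has order $\kappa/(\rho-1)$, whereas $B=O(\sqrt\kappa/(\rho-1))$. We know of no published lower bound for (1.1).

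Our proofs use several classical ideas. Local oracles and hidden wells are taken from Nemirovsky and Yudin [9]. Random coverings of the sphere go back to Rogers [10], and they are used for oracle bounds in norm maximization in [11]. The existence of smooth convex functions with prescribed values and gradients is characterized in [12,13]. Two further ingredients give the exact base. One is an extension for which a query anywhere in the space tests only one point of $V$. The other is a pair of matching geometric estimates, Lemmas 2.2 and 3.2.

Section 2 states the results and proves the upper bound. Section 3 proves the lower bounds. Section 4 discusses their scope and some open questions.

**Notation.** Norms are Euclidean, and $v_k$ is the volume of the unit ball of $\mathbb R^k$, with $v_0=1$. We set
$$\tau=\frac{\kappa-1}{2\sqrt\kappa},\qquad \Lambda=K-K^{-1},$$
so that $K^2=1+\tau^2$ and $\Lambda=\tau^2/K$.

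## 2. Minimizing the gradient norm on a subspace

Let $\mathcal F$ be the class of $\sigma$-strongly convex functions with $L$-Lipschitz gradient. Let $\mathcal S\subset\mathcal F$ consist of the $C^\infty$ functions that are quadratic outside a ball. Members of $\mathcal S$ satisfy hypotheses H1–H2 of [3], as well as the global Lipschitz condition (2.12) of that paper.

Suppose that $\sigma$, $L$ and $V=x_0+W$ are given, with $\dim W=k$. The task is to find
$$x\in V\quad\text{with}\quad \|\nabla f(x)\|\le\max\{\rho\, m(f,V),\ \varepsilon\|\nabla f(x_0)\|\}. \tag{2.1}$$
The tolerance $\varepsilon$ is needed because $m(f,V)$ may vanish.

An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. Such an oracle may return all derivatives of $f$, and it may be called anywhere in $\mathbb R^n$. We count oracle calls only.

**Theorem 2.1.** *Let $1\le k<n$, $1<\rho<K$ and $0<\varepsilon\le 1/2$, and put $\ell=\ln(4k\kappa\rho/(\rho-1))$.*

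*(i) A deterministic algorithm solves (2.1) for every $f\in\mathcal F$ with at most*
$$C\left(k^4\ell^3B^k+k\ln(\kappa/\varepsilon)\right)$$
*evaluations of $f$ and $\nabla f$, where $C$ is an absolute constant.*

*(ii) Suppose that a randomized algorithm makes at most $N$ calls to a local oracle and solves every instance of (2.1) with $f\in\mathcal S$ with probability at least $1/2$. Then*
$$N\ge \frac{B^k}{10\sqrt k}-1.$$

In particular, for fixed $\kappa$, $\rho$ and $\varepsilon$, the $k$th root of the complexity tends to $B$.

An iterative method builds its own subspace, so it might hope to avoid the hard instances. Call a method a *span method* if $x_j\in V_j$ for all $j$ and the oracle is called at each iterate. It may choose its iterates using randomness and any additional oracle calls. The extended DWGM of [3] is a span method.

**Theorem 2.2.** *Let $k\ge1$ and $1<\rho<K$. There are a point $x_0\in\mathbb R^{k+1}$ and a random function $f\in\mathcal S$ such that every span method with a local oracle, started at $x_0$, has the following properties.*

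*(i) If $\inf_j\|g_j\|=0$, then $\dim V_j=k$ for some $j$.*

*(ii) With probability at least $1-5\sqrt k\,NB^{-k}$, none of the first $N$ queried points is an iterate $x_j$ with $\dim V_j=k$ and $\|g_j\|\le\rho\,m(f,V_j)$.*

### 2.1. The gradient image of a subspace

Fix $f\in\mathcal F$ and write $m=m(f,V)$. For $p\in W$, let $X(p)$ be the minimizer of $f(x)-p^\top x$ on $V$. It is the unique point of $V$ whose gradient has orthogonal projection $p$ onto $W$. Hence $X:W\to V$ is a bijection. Define
$$Q(p)=\|\nabla f(X(p))-p\|,\qquad R(p)=\|\nabla f(X(p))\|=\sqrt{\|p\|^2+Q(p)^2}.$$

**Lemma 2.1.** *The function $Q$ is $\tau$-Lipschitz. The function $R$ attains its minimum $m$ at some $p_*$, and*
$$R(0)\le Km,\qquad \tau\|p_*\|\le3\Lambda m.$$

**Proof.** Let $p\ne p'$, $d=X(p)-X(p')$ and $g=\nabla f(X(p))-\nabla f(X(p'))$. By [14, Theorem 2.1.12],
$$(L+\sigma)\,g^\top d\ge\|g\|^2+\sigma L\|d\|^2\ge2\sqrt{\sigma L}\,\|g\|\|d\|.$$
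Since $g^\top d=(p-p')^\top d$, we get $\|g\|\le K\|p-p'\|$. The component of $g$ orthogonal to $W$ therefore has norm at most $\tau\|p-p'\|$, which proves the first claim.

The minimum exists because $R$ is continuous and $R(p)\ge\|p\|$. Put $s=\|p_*\|$ and $c=Q(p_*)$. Then
$$m\le R(0)\le c+\tau s\le Km.$$
It follows that $s^2=(m-c)(m+c)\le2\tau sm$. Thus $s\le\min\{1,2\tau\}m\le3\tau m/K$. □

The next lemma bounds the loss from restricting $p$ to a line through the origin.

**Lemma 2.2.** *Write $p_*=sv$, where $s\ge0$ and $v\in W$ is a unit vector. Let $e\in W$ be a unit vector with $\operatorname{dist}(v,\mathbb Re)\le\theta$, and let $\rho_\theta\ge1$ solve $\rho_\theta-\rho_\theta^{-1}=\theta\Lambda$. Then $R(ae)\le\rho_\theta m$ for some $a$ with $|a|\le s$.*

**Proof.** With $c=Q(p_*)$, Lemma 2.1 gives
$$R(ae)^2\le\Phi(a):=a^2+(c+\tau\|p_*-ae\|)^2.$$
Let $a$ minimize the convex function $\Phi$. It lies between $0$ and $p_*^\top e$, so $|a|\le s$.

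Put $h=c+\tau\|p_*-ae\|$. The optimality condition provides a vector $w$ with
$$\|w\|\le\tau,\qquad w^\top(p_*-ae)=\tau\|p_*-ae\|,\qquad a=h\,w^\top e.$$
Hence $c+w^\top p_*=h(1+(w^\top e)^2)$. By the Cauchy–Schwarz inequality,
$$\Phi(a)=\frac{(c+s\,w^\top v)^2}{1+(w^\top e)^2}\le m^2\,\frac{1+(w^\top v)^2}{1+(w^\top e)^2}. \tag{2.2}$$

If $v=\pm e$, we are done. Otherwise, let $\phi$ be the angle between $v$ and $e$. On their span, the matrix $(I+\tau^2ee^\top)^{-1}(I+\tau^2vv^\top)$ has positive eigenvalues, determinant $1$, and trace
$$2+\tau^2-\frac{\tau^2}{K^2}-\frac{\tau^4}{K^2}\cos^2\phi=2+\Lambda^2\sin^2\phi\le\rho_\theta^2+\rho_\theta^{-2}.$$
Therefore $I+\tau^2vv^\top\preceq\rho_\theta^2(I+\tau^2ee^\top)$. Evaluating both quadratic forms at $w/\tau$ gives
$$(w^\top v)^2-\rho_\theta^2(w^\top e)^2\le(\rho_\theta^2-1)\|w\|^2/\tau^2\le\rho_\theta^2-1.$$
So the last quotient in (2.2) is at most $\rho_\theta^2$. □

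### 2.2. An algorithm and its analysis

Set
$$\theta=\frac{k}{(k+1)B},\qquad \delta=\frac{\Lambda}{4(k+1)B}.$$
The derivative of $t-1/t$ is at most $2$ for $t\ge1$, so
$$\rho_\theta+2\delta\le\rho. \tag{2.3}$$
The algorithm uses two standard tools.

*A set of directions.* There is a set $\mathcal D$ of $O(k^2\ell B^{k-1})$ unit vectors of $W$ such that every unit $v\in W$ satisfies $\operatorname{dist}(v,\mathbb Re)\le\theta$ for some $e\in\mathcal D$.

To see this, take a $\theta/(k+1)$-net of the unit sphere with at most $(12kB)^k$ points, and put $t=k\theta/(k+1)$. For a net point $v$, the directions $e$ with $\operatorname{dist}(v,\mathbb Re)\le t$ form two caps. Each cap projects onto a $(k-1)$-dimensional ball of radius $t$. Their total normalized measure is thus at least
$$\frac{2v_{k-1}t^{k-1}}{kv_k}\ge\frac{t^{k-1}}k\ge\frac{B^{1-k}}{8k}.$$
By the union bound, more than $8k^2B^{k-1}\ln(12kB)$ independent uniform directions serve all net points with positive probability. We fix one such set in advance.

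*An inner solver.* For a convex function on a $k$-dimensional ball, $T$ steps of the center of gravity method give an objective error of at most $(2/3)^{T/k}$ times the oscillation of the function on the ball [15, Theorem 2.1].

Suppose that $y\in V$ and $\|\nabla f(y)\|+\|p\|\le\Gamma$. Then $X(p)$ lies in the ball of radius $\Gamma/\sigma$ about $y$ in $V$. On this ball, the oscillation of $f(x)-p^\top x$ is at most $2L\Gamma^2/\sigma^2$. By strong convexity and smoothness, the output $x$ satisfies
$$\|\nabla f(x)-\nabla f(X(p))\|^2\le4\kappa^3\Gamma^2(2/3)^{T/k}.$$
Thus a gradient error of at most $\eta$ costs $O(k\ln(2+\kappa\Gamma/\eta))$ calls.

**Algorithm 1.** Approximate minimization of the gradient norm on $V$.

1. Set $G_0=\|\nabla f(x_0)\|$. If $G_0=0$, return $x_0$.
2. Starting from $x_0$, approximate $X(0)$ by a point $y$ with gradient error at most $\varepsilon G_0/2$. Set $G=\|\nabla f(y)\|$. If $G\le\varepsilon G_0$, return $y$.
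3. Loop over all $e\in\mathcal D$, all scales $\mu=2^{-i}G$ with $1\le i\le\lceil\log_2(2K)\rceil$, and all integers $|j|\le24(k+1)B$. Starting from $y$, approximate $X(j\delta\mu e/\tau)$ with gradient error at most $\delta\mu$.
4. Return the computed point with the smallest gradient norm.

**Proof of Theorem 2.1(i).** Step 2 costs $O(k\ln(\kappa/\varepsilon))$ calls. If the algorithm continues, then $R(0)\ge G/2$, and Lemma 2.1 gives $G/(2K)\le m\le G$. Hence one of the scales satisfies $\mu\le m\le2\mu$.

By Lemmas 2.1 and 2.2, there are $e\in\mathcal D$ and $a\in\mathbb R$ with $R(ae)\le\rho_\theta m$ and $\tau|a|\le6\Lambda\mu$. Round $a$ toward zero to a point $a'=j\delta\mu/\tau$. Then $|j|\le6\Lambda/\delta=24(k+1)B$. Since $|a'|\le|a|$ and $Q$ is $\tau$-Lipschitz,
$$R(a'e)\le R(ae)+\delta\mu.$$
The corresponding computed point has gradient norm at most $(\rho_\theta+2\delta)m$, which is at most $\rho m$ by (2.3).

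Step 3 has $O(k^3\ell^2B^k)$ targets $p$. Each satisfies $\|p\|\le6\Lambda\mu/\tau\le3G$, and every scale is at least $G/(4K)$. So each target costs $O(k\ell)$ calls. □

**Remark 2.1.** For $\rho>K$ no search is needed. Because $R(0)\le Km$, an approximation of $X(0)$ with gradient error $(1-K/\rho)\varepsilon G_0$ solves (2.1). The point $X(0)$ minimizes $f$ on $V$, so it is the analogue of the conjugate gradient iterate.

## 3. Lower bounds

Multiplying $f$ by a positive constant does not change the problem. In this section we therefore take
$$\sigma=\frac{\kappa+1}{2\kappa},\qquad L=\frac{\kappa+1}2. \tag{3.1}$$
Put $\alpha=1-\sigma$, $\beta=L-1$ and $M=\alpha+\beta=L-\sigma$. Then $\alpha\beta=\tau^2$. We write $x=(\xi,u)\in\mathbb R^k\times\mathbb R$ and take $V=\mathbb R^k\times\{0\}$.

### 3.1. Prescribing the gradient on a hyperplane

Part (i) of the next lemma is a converse to the Lipschitz bound in Lemma 2.1. Part (ii) controls queries outside $V$.

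**Lemma 3.1.** *To each $\tau$-Lipschitz function $\psi:\mathbb R^k\to\mathbb R$ one can assign $f_\psi\in\mathcal F$ on $\mathbb R^{k+1}$ so that the following hold.*

*(i) For all $\xi$, we have $f_\psi(\xi,0)=\|\xi\|^2/2$ and $\nabla f_\psi(\xi,0)=(\xi,\psi(\xi))$.*

*(ii) For each concave $\tau$-Lipschitz function $\Psi$, there is a Lipschitz map $\pi:\mathbb R^{k+1}\to\mathbb R^k$ such that, for every $\tau$-Lipschitz $\psi\le\Psi$,*
$$\psi(\pi(x))=\Psi(\pi(x))\quad\Longrightarrow\quad f_\psi(x)=f_\Psi(x).$$

**Proof.** Fix $\gamma\in\{\alpha,\beta\}$. For $y\in\mathbb R^k$, define $G_y=(\gamma y,\psi(y))$ and the affine function
$$P_y(x)=G_y^\top x-\frac\gamma2\|y\|^2=\frac\gamma2\|\xi\|^2+u\psi(y)-\frac\gamma2\|y-\xi\|^2.$$
Since $\gamma^2+\tau^2=\gamma M$,
$$\|G_y-G_{\bar y}\|^2\le\gamma M\|y-\bar y\|^2. \tag{3.2}$$
Consider the closed convex function $\varphi$ and its Moreau envelope,
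$$\varphi(w)=\sup_y\Big\{P_y(w)+\frac{\|G_y\|^2}{2M}\Big\},\qquad E_\gamma(x)=\inf_w\Big\{\varphi(w)+\frac M2\|x-w\|^2\Big\}.$$

Suppose that a pair $(x,\bar y)$ satisfies
$$P_y(x)+\frac\gamma2\|y-\bar y\|^2\le P_{\bar y}(x)\quad\text{for all }y. \tag{3.3}$$
At $w=x-G_{\bar y}/M$, inequality (3.2) gives
$$P_y(w)+\frac{\|G_y\|^2}{2M}=P_y(x)+\frac{\|G_y-G_{\bar y}\|^2-\|G_{\bar y}\|^2}{2M}\le P_{\bar y}(x)-\frac{\|G_{\bar y}\|^2}{2M},$$
with equality for $y=\bar y$. Thus $\varphi(w)$ is finite and $M(x-w)=G_{\bar y}\in\partial\varphi(w)$. So $w$ attains the infimum in the definition of $E_\gamma(x)$, and
$$E_\gamma(x)=P_{\bar y}(x),\qquad\nabla E_\gamma(x)=G_{\bar y}. \tag{3.4}$$

Condition (3.3) holds for $x=(\xi,0)$ and $\bar y=\xi$. In particular, $\varphi$ is proper, so $E_\gamma$ is convex with $M$-Lipschitz gradient. Define
$$f_\psi(x)=\begin{cases}\frac\sigma2\|x\|^2+E_\alpha(\xi,u),&u\ge0,\\[2pt] \frac L2\|x\|^2-E_\beta(\xi,-u),&u\le0.\end{cases}$$
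Each formula, taken on the whole space, defines a member of $\mathcal F$. By (3.4), both have the values and gradients stated in (i) on $V$. Hence $f_\psi$ is $C^1$. Along each line parametrized by arc length, its derivative has difference quotients in $[\sigma,L]$. So $f_\psi\in\mathcal F$, which proves (i).

For (ii), let $u\ge0$ and define
$$\pi_\gamma(\xi,u)=\arg\max_y\Big\{u\Psi(y)-\frac\gamma2\|y-\xi\|^2\Big\}.$$
By strong concavity, (3.3) holds for the data $\Psi$ with $\bar y=\pi_\gamma(x)$. Replace $\Psi$ by a function $\psi\le\Psi$ with $\psi(\bar y)=\Psi(\bar y)$. The left side of (3.3) does not increase, and the right side is unchanged. By (3.4), the value $E_\gamma(x)$ is unchanged.

We may therefore take $\pi(x)=\pi_\alpha(\xi,u)$ for $u\ge0$ and $\pi(x)=\pi_\beta(\xi,-u)$ for $u\le0$. The two definitions agree on $V$. Finally, let $y=\pi_\gamma(\xi,u)$ and $y'=\pi_\gamma(\xi',u')$. Adding their strong concavity inequalities gives
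$$\gamma\|y-y'\|^2\le(u-u')(\Psi(y)-\Psi(y'))+\gamma(y-y')^\top(\xi-\xi').$$
Thus $\|y-y'\|\le\|\xi-\xi'\|+(\tau/\gamma)|u-u'|$, and $\pi$ is Lipschitz. □

### 3.2. Hiding a point with a small gradient

For $1<\rho<K$, let
$$\Psi_\rho(y)=\max_{\|b\|\le\rho}\Big\{\sqrt{\rho^2-\|b\|^2}-\tau\|y-b\|\Big\}. \tag{3.5}$$
This function is $\tau$-Lipschitz. It is concave because the expression in braces is jointly concave in $(y,b)$. The definition also gives
$$\Psi_\rho(0)=\rho,\qquad\|y\|^2+\Psi_\rho(y)^2\ge\rho^2,\qquad\Psi_{\rho'}\ge\Psi_\rho+\rho'-\rho\quad(\rho'>\rho). \tag{3.6}$$

We will cut a conical well into $\Psi_\rho$. Its tip lies above a point $z$, at height $h(z)=\sqrt{1-\|z\|^2}$. The next lemma bounds the probability that a given point meets the well.

**Lemma 3.2.** *Let $1<\rho<K$, and define $c,s\in(0,1)$ by*
$$c^2=\frac{1+K^{-2}}{1+\rho^2},\qquad s^2=1-c^2.$$
*If $z$ is uniform on the ball $\|z\|\le s$ of $\mathbb R^k$, then for every $y\in\mathbb R^k$,*
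$$\Pr\big[h(z)+\tau\|y-z\|\le\Psi_\rho(y)\big]\le4\sqrt k\,B^{-k}.$$

**Proof.** Define angles $0<\chi_0<\chi_1<\pi/2$ by
$$1+\tau^2\cos^2\chi_0=\frac1{c^2},\qquad1+\tau^2\cos^2\chi_1=\frac1{\rho^2c^2}.$$
Explicitly,
$$\tau(\cos\chi_0,\sin\chi_0)=\frac{\big(\sqrt{K^2\rho^2-1},\ K\sqrt{K^2-\rho^2}\big)}{\sqrt{K^2+1}},$$
$$\tau(\cos\chi_1,\sin\chi_1)=\frac{\big(\sqrt{K^2-\rho^2},\ K\sqrt{K^2\rho^2-1}\big)}{\rho\sqrt{K^2+1}}.$$
With $\phi=\chi_1-\chi_0$, these formulas give
$$\sin\phi=\frac{K(\rho^2-1)}{\rho\tau^2}=\frac1B,\qquad\cos^2\chi_1\le\frac12,\qquad c+\tau s\cos\chi_0=\frac1c. \tag{3.7}$$

Fix $y$, and let $b=ae$ attain the maximum in (3.5), where $\|e\|=1$. Suppose that $z$ belongs to the event in the statement. Put $h=h(z)\ge c$ and $D=\|b-z\|$. The triangle inequality gives
$$a^2+(h+\tau D)^2\le\rho^2. \tag{3.8}$$
We show that this confines $z$ to a small cylinder with axis $\mathbb Re$.

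*Length of the cylinder.* The left side of (3.8) equals
$$1+2z^\top(b-z)+2\tau hD+K^2D^2,$$
which is at least $(s-D)^2+(c+\tau D)^2$. By the Cauchy–Schwarz inequality,
$$(c+\tau D)+\tau\cos\chi_1\,(s-D)\le\rho\sqrt{1+\tau^2\cos^2\chi_1}=\frac1c.$$
By (3.7), this says that $D(1-\cos\chi_1)\le s(\cos\chi_0-\cos\chi_1)$. Moreover,
$$\cos\chi_0-\cos\chi_1=2\sin(\chi_1-\phi/2)\sin(\phi/2)\le\sin\phi.$$
Since $1-\cos\chi_1\ge1/4$, we obtain $D\le4s/B$.

*Radius of the cylinder.* Write $\operatorname{dist}(z,\mathbb Re)=s\sin\omega$ with $\omega\in[0,\pi/2]$. Put $\zeta=z^\top e$ and $d=|a-\zeta|$. Then
$$|\zeta|\le s\cos\omega,\qquad\zeta^2+h^2=s^2\cos^2\omega+c^2,\qquad D^2=d^2+s^2\sin^2\omega.$$
Expanding $a^2=(\zeta+(a-\zeta))^2$ in (3.8) and using $h\ge c$, we get
$$(s\cos\omega-d)^2+(c+\tau D)^2\le\rho^2.$$
For every angle $\chi$ we have $D\ge d\cos\chi+s\sin\omega\sin\chi$. Hence
$$\rho\sqrt{1+\tau^2\cos^2\chi}\ \ge\ (c+\tau D)+\tau\cos\chi\,(s\cos\omega-d)\ \ge\ c+\tau s\cos(\chi-\omega).$$
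Suppose that $\omega>\phi$, and take $\chi=\max\{\chi_1,\omega\}$. The left side is at most $1/c$. Since $0\le\chi-\omega<\chi_0$, the right side exceeds $1/c$ by (3.7). This contradiction proves that $\operatorname{dist}(z,\mathbb Re)\le s/B$.

The event thus lies in a cylinder of length $8s/B$ and radius $s/B$. Its probability is at most $8(v_{k-1}/v_k)B^{-k}$. It remains to note that $v_{k-1}/v_k\le\sqrt k/2$. This is an equality for $k=1$. For $k\ge2$ it follows from $v_{k-1}/v_k\le\sqrt{(k+1)/(2\pi)}$, a consequence of the log-convexity of the gamma function. □

### 3.3. Smooth hard instances

Let $J$ be the symmetric matrix of order $k+1$ with $J_{i,i+1}=J_{i+1,i}=1$ for $1\le i<k$ and all other entries zero.

**Lemma 3.3.** *Let $1<\rho<K$. There are constants $\eta,r_1>0$ and $\bar\rho\ge\rho$, and a random function $F\in\mathcal S$ on $\mathbb R^{k+1}$, such that:*

*(a) $\rho\,m(F,V)\le\bar\rho$ and $\|\nabla F(0)\|\le2\rho$;*

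*(b) $F(x)=\frac12x^\top(I+\eta J)x$ for $\|x\|>r_1$;*

*(c) for any randomized algorithm with a local oracle, the probability that one of its first $N$ queries is a point $x\in V$ with $\|\nabla F(x)\|\le\bar\rho$ is at most $5\sqrt k\,NB^{-k}$.*

**Proof.** Choose $\kappa'\in(1,\kappa)$ and $\rho<\rho_1<\rho_2<\min\{2\rho,K(\kappa')\}$ so close to $\kappa$ and $\rho$ that
$$4B(\kappa',\rho_2)^{-k}\le5B^{-k}.$$
We apply Lemmas 3.1 and 3.2 with $\kappa'$, and mark the corresponding constants with primes. By (3.1), $\sigma<\sigma'<1<L'<L$.

Draw $z$ as in Lemma 3.2 with parameter $\rho_2$, and set
$$\Psi=\Psi_{\rho_1},\qquad\psi_z(y)=\min\{\Psi(y),\ h(z)+\tau'\|y-z\|\}.$$
By Lemma 3.1(i) and (3.6),
$$\|\nabla f_\Psi\|\ge\rho_1\ \text{ on }V,\qquad\|\nabla f_{\psi_z}(z,0)\|=1. \tag{3.9}$$
Both functions vanish at the origin and have gradient norm at most $\rho_1$ there.

*Smoothing.* Let $r_0=8\rho$ and $0<\eta\le1$. Fix a $C^\infty$ function $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\Theta(x)=\vartheta(\eta\ln(\|x\|/r_0))$, with $\Theta(0)=1$.

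For $\psi\in\{\Psi,\psi_z\}$, let $\tilde f_\psi$ be the convolution of $f_\psi$ with a fixed smooth probability density supported in the ball of radius $\eta$. Define
$$F_\psi(x)=\tfrac12x^\top(I+\eta J)x+\Theta(x)\,d_\psi(x),\qquad d_\psi(x)=\tilde f_\psi(x)-\tfrac12\|x\|^2.$$
We take $F=F_{\psi_z}$. Then (b) holds with $r_1=r_0\exp(1/\eta)$.

The derivatives of $\Theta$ vanish for $\|x\|\le r_0$. Elsewhere,
$$\nabla\Theta=O(\eta/\|x\|),\quad\nabla^2\Theta=O(\eta/\|x\|^2),\quad d_\psi=O(\|x\|^2),\quad\nabla d_\psi=O(\|x\|),$$
with constants independent of $z$ and $\eta$. Therefore, uniformly in $x$ and $z$,
$$\nabla^2F_\psi=\Theta\,\nabla^2\tilde f_\psi+(1-\Theta)I+O(\eta).$$
The sum of the first two terms has its spectrum in $[\sigma',L']$. So $F_\psi\in\mathcal S$ for small $\eta$.

*Gradient norms.* For $\|x\|\le r_0$ we have
$$\|\nabla F_\psi(x)-\nabla f_\psi(x)\|\le\nu:=(L+2r_0)\eta.$$
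Put $\bar\rho=\rho(1+\nu)$, and take $\eta$ so small that $\bar\rho<\rho_1-\nu$ and $\rho_1+\nu\le2\rho$. Then (a) follows from (3.9) and the bound at the origin. We also have
$$\|\nabla F_\Psi(x)\|>\bar\rho\qquad\text{for all }x\in V. \tag{3.10}$$
For $\|x\|\le r_0$, this follows from (3.9). For $\|x\|>r_0$, strong convexity and $\sigma>1/2$ give $\|\nabla F_\Psi(x)\|\ge\sigma\|x\|-2\rho>2\rho$.

*Hiding.* Let $\pi$ be the map of Lemma 3.1(ii) for $\Psi$, with Lipschitz constant $C_\pi$. Require also that $4\tau'C_\pi\eta\le\rho_2-\rho_1$.

Fix $x\in\mathbb R^{k+1}$. By Lemma 3.2 and (3.6), with probability at least $1-5\sqrt k\,B^{-k}$, the function
$$y\mapsto h(z)+\tau'\|y-z\|-\Psi(y)$$
exceeds $\rho_2-\rho_1$ at $y=\pi(x)$. This function is $2\tau'$-Lipschitz, so it is then positive at $\pi(x')$ whenever $\|x'-x\|\le2\eta$. Lemma 3.1(ii) gives $f_{\psi_z}(x')=f_\Psi(x')$ at all such points. Hence $F=F_\Psi$ near $x$.

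Now fix the random choices of the algorithm and run it on $F_\Psi$. Its first $N$ queries do not depend on $z$. With probability at least $1-5\sqrt k\,NB^{-k}$, the functions $F$ and $F_\Psi$ agree near all of them. In that case the run on $F$ makes the same queries. By (3.10), none is a point of $V$ with gradient norm at most $\bar\rho$. Averaging over the random choices proves (c). □

**Proof of Theorem 2.1(ii).** Use $F$ and $V$ from Lemma 3.3, with $x_0=0$. If $n>k+1$, add half the squared norm of the remaining coordinates to each function; the proof of (c) is unchanged.

By (a) and $\varepsilon\le1/2$, every solution of (2.1) has gradient norm at most $\bar\rho$. Treat the output as one more query. Then (c) gives $1/2\le5\sqrt k\,(N+1)B^{-k}$. □

**Proof of Theorem 2.2.** Take $f=F$ and $A=I+\eta J$. Let $e_1,\dots,e_{k+1}$ be the standard basis, and put $W_i=\operatorname{span}\{e_1,\dots,e_i\}$.

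The vector $w=A^{-1}e_1$ lies in $V$. Its $k$th coordinate is nonzero, since otherwise rows $k,k-1,\dots,2$ of $Aw=e_1$ would force $w=0$. Choose $x_0=tw$, with $t$ so large that this coordinate of $x_0$ exceeds $r_1$ in absolute value.

If $i<k$ and $x\in x_0+W_i$, then $\|x\|>r_1$. By (b),
$$\nabla f(x)=te_1+A(x-x_0)\in W_{i+1},\qquad\|\nabla f(x)\|=\|Ax\|\ge\sigma r_1.$$
The dimension of $V_j$ grows by at most one per iteration. By induction, $V_j=x_0+W_i$ whenever $\dim V_j=i\le k$.

While this dimension is below $k$, the gradient norm is at least $\sigma r_1$. This proves (i). When the dimension equals $k$, we have $V_j=V$, so (ii) follows from (a) and (c). □

**Remark 3.1.** For $k=1$, the subspace in Theorem 2.2 is the steepest descent line through $x_0$. Computing the minimal gradient step of [3, (1.2a)] within a factor $\rho$ in gradient norm, with probability at least $1/2$, can therefore require $B/10$ calls. For $\kappa\ge2$ and $1<\rho<K$, this has order $\sqrt\kappa/(\rho-1)$. Theorem 2.1(i) matches it up to logarithms.

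## 4. Conclusions and future work

For every ratio $1<\rho<K$, we found the exact exponential rate at which the oracle cost of the minimal gradient property grows with the dimension of the subspace. Randomization, higher derivatives and queries outside the subspace do not improve this rate. In particular, no convergent span method can guarantee a fixed ratio below $K$ on its explored subspaces, for all of $\mathcal S$, with a number of calls polynomial in their dimension.

These results concern optimality on a subspace, and they do not limit the speed of convergence to the unconstrained minimizer. The hard functions satisfy the regularity assumptions of [3], but we have not bounded the Lipschitz constant of the gradient of the merit function $\frac12\|\nabla f\|^2$. It is open how the base $B$ changes when that constant is prescribed. The polynomial and logarithmic gaps in Theorem 2.1 also remain, as does the complexity of (1.1) for regularized logistic regression.
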